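# THE MARGINAL FUNCTION RULE AND THE UNIQUENESS OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider subdifferentials on a Banach space $X$ which are local, respect translations and positive multiples, and coincide with the convex subdifferential on convex Lipschitz functions. We require the fuzzy rule for marginal functions, with errors measured in a locally convex topology $\tau$ on $X^*$ lying between the weak star and the norm topologies. We prove that all such subdifferentials have the same $\tau$-closure on Lipschitz functions and, under a regularization condition, on lower semicontinuous functions. No Fermat rule or sum rule is assumed: both follow, in fuzzy form. If $\tau$ is obtained on bounded sets by adding countably many seminorms to the weak star topology, such a subdifferential exists if and only if bounded sets have arbitrarily $\tau$-small weak star slices. For the norm topology, and also for the weak topology, one exists if and only if $X$ is Asplund, and then it is the Fréchet subdifferential up to closure. Intermediate topologies give a characterization of the spaces not containing $\ell_1$.

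*2020 Mathematics Subject Classification:* 49J52, 46B22, 49J53.

*Key words:* Fréchet subdifferential, marginal function, fuzzy calculus, Asplund space, dentability.

**1. Preliminaries.** Throughout, $X\ne\{0\}$ is a real Banach space. We write $B(x,r)$ and $D(x,r)$ for its open and closed balls, $U^*$ for the closed unit ball of $X^*$, and $I_S$ for the indicator function of a set $S$. The family of nonempty $w^*$-compact convex subsets of $X^*$ is denoted by $\mathcal K$. For a nonempty bounded set $A\subset X^*$ we put $\sigma_A(v)=\sup_{a\in A}\langle a,v\rangle$.

Lower semicontinuous (lsc) functions take values in $\mathbb R\cup\{\infty\}$. A point $u$ is *$\varepsilon$-near $x$ for $f$* if $\|u-x\|<\varepsilon$ and $|f(u)-f(x)|<\varepsilon$. The Fréchet subdifferential $\partial^Ff(x)$ consists of all $x^*$ such that $f(x+v)\ge f(x)+\langle x^*,v\rangle-o(\|v\|)$.

The letter $\tau$ always denotes a locally convex topology on $X^*$ which is finer than $w^*$ and coarser than the norm topology. By $\mathcal V$ we mean the family of its convex symmetric neighbourhoods of $0$. Each $V\in\mathcal V$ contains a positive multiple of $U^*$.

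**Definition 1.1.** *Let $\mathcal F$ be the class of Lipschitz functions on $X$ or the class of lsc functions on $X$. A subdifferential on $\mathcal F$ assigns a possibly empty set $\partial f(x)\subset X^*$ to each $f\in\mathcal F$ and $x\in\operatorname{Dom}f$, so that:*

(S1) *if $f=g$ near $x$, then $\partial f(x)=\partial g(x)$;*

(S2) *if $g=\lambda f(\cdot+z)+r$ with $\lambda>0$, $z\in X$, $r\in\mathbb R$, then $\partial g(x)=\lambda\partial f(x+z)$;*

(S3) *if $f$ is convex and Lipschitz, then $\partial f$ is its convex subdifferential.*

*The $\tau$-closure $\overline\partial f(x)$ is the set of $x^*$ such that, for all $\varepsilon>0$ and $V\in\mathcal V$, one has $x^*\in\partial f(u)+V$ for some $u$ which is $\varepsilon$-near $x$ for $f$.*

Durea [3] lists six properties (P1)–(P6) of $\partial^F$ and applies them to an optimization problem and to metric regularity. In both applications the decisive step is (P5), the fuzzy rule for marginal functions (see also [10]). He also notes that some of his arguments work for abstract subdifferentials. We ask which subdifferentials obey the marginal function rule, on which spaces, and with what accuracy. We use that rule in the form (M) below. Condition (R) serves only to pass from Lipschitz to lsc functions.

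(M) Let $f,f_i\in\mathcal F$ $(i\in I)$, let $f=\inf_if_i$ on a neighbourhood of $x$, and let $x^*\in\partial f(x)$. Then for all $\varepsilon>0$ and $V\in\mathcal V$ there are $i\in I$ and $u\in B(x,\varepsilon)$ with
$$|f_i(u)-f(x)|<\varepsilon,\qquad x^*\in\partial f_i(u)+V.$$

(R) Let $f$ be lsc and bounded below, let $f^k=\inf_w\{f(w)+k\|\cdot-w\|\}$, and let $x^*\in\partial f(x)$. Then for all $\varepsilon>0$ and $V\in\mathcal V$ there are arbitrarily large $k$ such that some $u\in B(x,\varepsilon)$ satisfies
$$|f^k(u)-f(x)|<\varepsilon,\qquad x^*\in\partial f^k(u)+V.$$

Rule (M) is (P5) for a discrete parameter. Indeed, define $\varphi$ on $X\times\ell_2(I)$ by $\varphi(u,e_i)=f_i(u)$ for $u$ in a small closed ball about $x$, and by $\varphi=\infty$ elsewhere. Then (P5), locality and the product formula (P6) give (M) for the norm topology.

**Definition 1.2.** *A $\tau$-calculus is a subdifferential on the Lipschitz functions which satisfies* (M). *A full $\tau$-calculus is a subdifferential on the lsc functions which satisfies* (M) *and* (R).

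Every calculus will be identified with the following object. It is built from lower concave approximations, a notion familiar from [2].

**Definition 1.3.** *A set $C\in\mathcal K$ supports an lsc function $f$ at $x\in\operatorname{Dom}f$ if*
$$f(x+v)\ge f(x)+\min_{c\in C}\langle c,v\rangle\quad\text{for all }v\text{ near }0,$$
*that is, if $f+\sigma_C(x-\cdot)$ has a local minimum at $x$. We write $x^*\in\partial_\tau f(x)$ if, for all $\varepsilon>0$ and $V\in\mathcal V$, some $C\in\mathcal K$ contained in $x^*+V$ supports $f$ at a point $\varepsilon$-near $x$ for $f$.*

By its definition, $\partial_\tau$ equals its own $\tau$-closure.

A *slice* of $A\subset X^*$ is a nonempty set of the form $\{a\in A\mid\langle a,h\rangle>t\}$ with $h\in X$.

**Definition 1.4.** *The topology $\tau$ is dentable if, for every $\tau$-continuous seminorm $p$, every nonempty bounded subset of $X^*$ has slices of arbitrarily small $p$-diameter. It is countably generated if some sequence of $\tau$-continuous seminorms, together with $w^*$, induces $\tau$ on every bounded set.*

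Our results are the following.

1. For every $X$ and $\tau$, the closure of any $\tau$-calculus is $\partial_\tau$. For a full calculus this holds on all lsc functions (Theorem 2.1).
2. A countably generated topology admits a calculus if and only if it is dentable (Theorem 3.1).
3. The norm topology, or the weak topology, admits a calculus if and only if $X$ is Asplund. In that case every calculus has the same closure as $\partial^F$ (Theorem 4.1).
4. Every topology obtained by adding countably many elements of $X^{**}$ to $w^*$ admits a calculus if and only if $X$ does not contain $\ell_1$ (Theorem 4.2).

The closest earlier results are Ioffe's uniqueness theorem for the approximate subdifferential [9] and the characterizations of Asplund spaces through properties of $\partial^F$ [4], [6]. We compare them with ours in Remarks 2.2 and 4.1.

We say that a real function $g$ has *slopes in $C\in\mathcal K$* on a set $W$ if
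$$g(u)-g(u')\le\sigma_C(u-u')\quad\text{for all }u,u'\in W.$$
In this case $C$ supports $g$ at every interior point of $W$, and
$$g(u)=\inf_{w\in W}\{g(w)+\sigma_C(u-w)\}\quad\text{for }u\in W.\tag{1}$$
The right side of (1) has slopes in $C$ on all of $X$.

**Lemma 1.1.** *Let $f$ and $f_i$ be lsc, let $f=\inf_if_i$ near $x$, and let $C$ support $f$ at $x$. For every $\varepsilon>0$ there are $i$ and $u\in B(x,\varepsilon)$ such that $|f_i(u)-f(x)|<\varepsilon$ and $C+\varepsilon U^*$ supports $f_i$ at $u$.*

P r o o f. All the functions $f_i+\sigma_C(x-\cdot)$ are at least $f(x)$ on some ball $D(x,r)$. Take $0<\delta<r$ and an index $i$ with $f_i(x)<f(x)+\delta^2$. Ekeland's principle gives $u\in D(x,\delta)$ which minimizes $f_i+\sigma_C(x-\cdot)+\delta\|\cdot-u\|$ on $D(x,r)$ and satisfies
$$f(x)\le f_i(u)+\sigma_C(x-u)\le f(x)+\delta^2.$$
Since $\sigma_C(x-w)\le\sigma_C(x-u)+\sigma_C(u-w)$, the set $C+\delta U^*$ supports $f_i$ at $u$. It remains to take $\delta$ small. □

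**Lemma 1.2.** *Let $C$ support an lsc function $f$ at $x$. Let $\delta>0$, $E=C+\delta U^*$ and $f_v=f(\cdot-v)+\sigma_E(v)$. There are $r>0$ and a function $g$ with slopes in $E$ on $X$ such that:*

(i) *$g(x)=f(x)$, and $g=\inf_{\|v\|\le r}f_v$ near $x$;*

(ii) *if $y_n\to x$, $\|v_n\|\le r$ and $f_{v_n}(y_n)\to f(x)$, then $y_n-v_n\to x$ and $f(y_n-v_n)\to f(x)$.*

P r o o f. Choose $r$ so that $x$ minimizes $f+\sigma_C(x-\cdot)$ on $D(x,2r)$, and choose $L$ with $E\subset LU^*$. For $w\in D(x,2r)$ and $y\in X$,
$$f(w)+\sigma_E(y-w)\ge f(x)+\delta\|w-x\|-L\|y-x\|.\tag{2}$$
Let $g(y)$ be the infimum of the left side over $w\in D(x,2r)$. Then $g$ has slopes in $E$, and $|g(y)-f(x)|\le L\|y-x\|$.

For $y$ close to $x$, (2) shows that the infimum can be restricted to $D(x,r/2)$. As $D(x,r/2)\subset D(y,r)\subset D(x,2r)$, this proves (i). In (ii), inequality (2) gives $y_n-v_n\to x$. Hence $v_n\to0$, and the convergence of the values follows. □

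**Lemma 1.3.** *Let $\partial$ be a subdifferential on the lsc functions with $\partial\subset\partial_\tau$. Assume that*

(E) *whenever $C$ supports $f$ at $x$ and $\varepsilon>0$, the set $\partial f(u)$ meets $C+\varepsilon U^*$ for some $u$ which is $\varepsilon$-near $x$ for $f$.*

*Then $\partial$ is a full $\tau$-calculus.*

P r o o f. Let $x^*\in\partial f(x)$ and $V\in\mathcal V$. Some $C\subset x^*+V$ supports $f$ at a point $x'$ as near $x$ for $f$ as we wish. Lemma 1.1 at $x'$, followed by (E), gives (M).

For (R), suppose that $f$ is bounded below, that $C\subset LU^*$, and that $x'$ minimizes $f+\sigma_C(x'-\cdot)$ on $D(x',r)$. We claim that for large $k$,
$$f(w)+k\|y-w\|\ge f(x')-\sigma_C(x'-y)\quad\text{for all }w\in X,\ y\in B(x',r/2).$$
For $w\in D(x',r)$ this follows from the subadditivity of $\sigma_C$ as soon as $k\ge L$. For the other $w$, the left side is at least $\inf f+kr/2$. Thus $f^k(x')=f(x')$ and $C$ supports $f^k$ at $x'$. Now apply (E) to $f^k$. □

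**2. Uniqueness of the calculus.** In this section $\partial$ is a $\tau$-calculus or a full $\tau$-calculus, and $\mathcal F$ is the class on which it is defined.

**Lemma 2.1.** (i) *For every Lipschitz function $g$, the set $\{y\mid\partial g(y)\ne\emptyset\}$ is dense.*

(ii) *If a Lipschitz function $g$ has slopes in $C$ near $y$, then $\partial g(y)\subset C$.*

(iii) *For every nonempty bounded $A\subset X^*$ there is a point which belongs to the $\tau$-closure of every $A'\subset A$ with $\sigma_{A'}=\sigma_A$.*

(iv) *The topology $\tau$ is dentable.*

P r o o f. (i) On any open ball $W$ we have $0=\inf_{k\ge1}k^{-1}(g-\inf_Wg)$. The zero function has a subgradient by (S3). So (M) and (S2) produce a subgradient of $g$ at a point of $W$.

(ii) Apply (M) and (S3) to (1). The convex subgradients of $\sigma_C$ lie in $C$, and $C$ is $\tau$-closed.

(iii) By (i), the function $g=\inf_{a\in A}\langle a,\cdot\rangle$ has a subgradient $x^*$ at some point. If $\sigma_{A'}=\sigma_A$, then also $g=\inf_{a\in A'}\langle a,\cdot\rangle$. By (M) and (S3), $x^*$ is in the $\tau$-closure of $A'$.

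(iv) Suppose that all slices of $A$ have $p$-diameter greater than $2\gamma>0$, and let $x^*$ be given by (iii). The set $A'=\{a\in A\mid p(a-x^*)>\gamma\}$ meets every slice of $A$, so $\sigma_{A'}=\sigma_A$. But $x^*$ is not in its $\tau$-closure. □

The next proposition shows that $\partial$ cannot be small. Its proof uses the fact that an infimal convolution is a marginal function in two different ways.

**Proposition 2.1.** *Let $C$ support $f\in\mathcal F$ at $x$. For all $\varepsilon>0$ and $V\in\mathcal V$, the set $\partial f(u)$ meets $C+V$ for some $u$ which is $\varepsilon$-near $x$ for $f$.*

P r o o f. Choose $\delta$ with $\delta U^*\subset V/2$, and take $g$ from Lemma 1.2. By Lemma 2.1 there are points $y$ arbitrarily close to $x$ with a subgradient $y^*\in\partial g(y)\subset C+\delta U^*$.

Apply (M) at $y$ to $g=\inf_{\|v\|\le r}f_v$. We obtain $v$ and $y'$ with
$$y^*\in\partial f(y'-v)+V/2,$$
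where $y'$ and $f_v(y')$ are as close as we wish to $x$ and $f(x)$. By Lemma 1.2(ii), the point $u=y'-v$ has the required properties. □

The main difficulty is to show that $\partial$ cannot be large. Nothing in Definition 1.2 says that a subgradient of a nonconvex function satisfies any inequality. We shall use (M) to pass the subgradient to functions with smaller and smaller sets of slopes, and an ordinal index to show that this process stops.

Fix a $\tau$-continuous seminorm $p\le\|\cdot\|$ and a number $\gamma>0$. For $C\in\mathcal K$, let $C'$ be what remains of $C$ after all its slices of $p$-diameter at most $\gamma$ are removed. Put $C^0=C$ and $C^{\alpha+1}=(C^\alpha)'$, and take intersections at limit ordinals.

These sets are convex and $w^*$-compact. By Lemma 2.1(iv) they decrease strictly as long as they are nonempty. By compactness there is therefore a last ordinal $\alpha$ with $C^\alpha\neq\emptyset$, which we call the *rank* of $C$. If $C_1\subset C$, then $C_1^\beta\subset C^\beta$ for all $\beta$. Consequently:
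$$\text{if $C$ has rank $\alpha$, then every $C_1\in\mathcal K$ with $C_1\subset C\setminus C^\alpha$ has rank less than $\alpha$.}\tag{3}$$
This derivation, and the use below of the squared distance to a derived set, are borrowed from renorming theory; see Lancien [12].

**Proposition 2.2.** *Let $C\in\mathcal K$ and $\rho\ge0$. Let $g$ be a Lipschitz function with slopes in $C+\rho U^*$ near $y$, and let $y^*\in\partial g(y)$. For every $\varepsilon>0$ there is $S\in\mathcal K$ which supports $g$ at a point of $B(y,\varepsilon)$ and satisfies*
$$p(s-y^*)\le\gamma+2\rho+\varepsilon\quad\text{for all }s\in S.$$

P r o o f. We use transfinite induction on the rank $\alpha$ of $C$. Assume the statement for all sets of smaller rank and all choices of the other data. By (1) and (S1), after decreasing $\varepsilon$, we may suppose that $g$ has slopes in $C+\rho U^*$ on $X$. Fix $L>0$ with $C\subset LU^*$, fix $0<\eta<\min\{1,\varepsilon/7\}$, and put $\rho'=\rho+\eta$.

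*Step 1. A convex kernel.* Let $K=C^\alpha$. Since $K'=\emptyset$, finitely many slices
$$K_j=\{c\in K\mid\langle c,h_j\rangle>t_j\},\qquad\|h_j\|\le1,$$
of $p$-diameter at most $\gamma$ cover $K$. By compactness there is $0<\kappa\le\eta/2$ such that
$$\max_j(\langle c,h_j\rangle-t_j)>2\kappa\quad\text{for all }c\in K.\tag{4}$$

With $d(c,K)$ denoting the distance in norm, put
$$\Theta(c)=d(c,K)^2+\sum_j\langle c,h_j\rangle^2.$$
This function is convex and $w^*$-lsc, because the sets $K+tU^*$ are $w^*$-compact. Choose $M>0$ with $\Theta\le M$ on $C$. For $0<\lambda\le\eta^2/M$ define
$$\psi_\lambda(v)=\max_{c\in C}\{\langle c,v\rangle-\lambda\Theta(c)\},\qquad\Psi_\lambda(v)=\psi_\lambda(v)+\lambda M+\rho'\|v\|,$$
$$g_\lambda(u)=\inf_{w\in X}\{g(w)+\Psi_\lambda(u-w)\}.$$
We have $\Psi_\lambda\ge\sigma_C+\rho'\|\cdot\|$ and $\Psi_\lambda(0)\le\lambda M$. Hence
$$g(w)+\Psi_\lambda(u-w)\ge g(u)+\eta\|u-w\|,\qquad g\le g_\lambda\le g+\lambda M.\tag{5}$$
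The functions $g_\lambda$ are Lipschitz, and $g=\inf_\lambda g_\lambda$. By (M) there are $\lambda$, $y_1\in B(y,\eta)$ and $y_1^*\in\partial g_\lambda(y_1)$ with $p(y_1^*-y^*)<\eta$. This $\lambda$ is fixed from now on.

*Step 2. Isolating one branch.* Choose $0<\delta\le\eta^2$ so small that $R=\delta+\delta/\eta$ satisfies $8LR/\lambda\le\kappa^2$. For $z\in X$ let
$$G_z(u)=\inf_{w\in X}\{g(w)+\eta\|w-z\|+\Psi_\lambda(u-w)\}.$$
These functions are Lipschitz, and $g_\lambda=\inf_zG_z$. By (M) and the continuity of $g_\lambda$, there are $z$, $y_2\in B(y_1,\eta)$ and $y_2^*\in\partial G_z(y_2)$ such that
$$p(y_2^*-y_1^*)<\eta,\qquad G_z(y_2)<g_\lambda(y_2)+\delta.$$
Let $W$ be an open ball about $y_2$, of radius at most $\delta$, on which $G_z<g_\lambda+\delta$.

Suppose that $u\in W$ and
$$g(w)+\eta\|w-z\|+\Psi_\lambda(u-w)<g_\lambda(u)+\delta.\tag{6}$$
The definition of $g_\lambda$ and (5) then give
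$$\|w-z\|<\delta/\eta,\qquad\|u-w\|<(\lambda M+\delta)/\eta\le2\eta.\tag{7}$$
Thus on $W$ the infimum defining $G_z$ can be restricted to $w\in B(z,\delta/\eta)$. For these $u$ and $w$ we have $u-w\in B(v_0,R)$, where $v_0=y_2-z$.

For $v\in B(v_0,R)$, every maximizer in the definition of $\psi_\lambda(v)$ belongs to
$$C_1=\{c\in C\mid\langle c,v_0\rangle-\lambda\Theta(c)\ge\psi_\lambda(v_0)-2LR\}\in\mathcal K.$$
So $\psi_\lambda$ has slopes in $C_1$ on $B(v_0,R)$. It follows that
$$G_z\text{ has slopes in }C_1+\rho'U^*\text{ on }W.\tag{8}$$

For $c,c'\in C_1$, the convexity of $d(\cdot,K)$ and the definition of $C_1$ yield
$$\frac14\Big(\big(d(c,K)-d(c',K)\big)^2+\sum_j\langle c-c',h_j\rangle^2\Big)\le\frac{\Theta(c)+\Theta(c')}2-\Theta\Big(\frac{c+c'}2\Big)\le\frac{2LR}\lambda.$$
Hence $d(\cdot,K)$ and each $h_j$ oscillate by at most $\kappa$ on $C_1$.

*Step 3. A small support for the branch.* We claim that some $S_1\in\mathcal K$ supports $G_z$ at a point of $W$ and satisfies
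$$p(s-y_2^*)\le\gamma+2\rho'+\eta\quad\text{for all }s\in S_1.\tag{9}$$
If $C_1\cap K=\emptyset$, this follows from (3), (8) and the induction hypothesis.

Otherwise take $c_0\in C_1\cap K$ and, by (4), an index $j$ with $\langle c_0,h_j\rangle>t_j+2\kappa$. Every $c\in C_1$ is within distance $\kappa$ of some $\tilde c\in K$, and
$$\langle\tilde c,h_j\rangle\ge\langle c_0,h_j\rangle-2\kappa>t_j.$$
Thus $C_1\subset K_j+\kappa U^*$. The set $S_1=C_1+\rho'U^*$ therefore has $p$-diameter at most $\gamma+2\kappa+2\rho'$. By (8) it supports $G_z$ at $y_2$, and by Lemma 2.1(ii) it contains $y_2^*$. This proves (9).

*Step 4. Return to $g$.* Put $\tilde g=g+\eta\|\cdot-z\|$, so that
$$G_z=\inf_{v\in X}\{\tilde g(\cdot-v)+\Psi_\lambda(v)\}.$$
Apply Lemma 1.1 with a sufficiently small tolerance. Since $G_z<g_\lambda+\delta$ on $W$, we obtain $u\in W$ and $w=u-v$ which satisfy (6) and for which $S_1+\eta U^*$ supports $\tilde g$ at $w$. Then $S=S_1+2\eta U^*$ supports $g$ at $w$.

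By (7), $\|w-y\|<5\eta<\varepsilon$. By (9), every $s\in S$ satisfies
$$p(s-y^*)\le(\gamma+2\rho'+\eta)+2\eta+2\eta=\gamma+2\rho+7\eta.$$
This completes the induction. □

We can now prove the first main result.

**Theorem 2.1.** *Let $X$ be a Banach space, and let $\tau$ be any locally convex topology on $X^*$ between the weak star and the norm topologies. If $\partial$ is a $\tau$-calculus, then*
$$\overline\partial f(x)=\partial_\tau f(x)$$
*for every Lipschitz function $f$ and every $x$. If $\partial$ is a full $\tau$-calculus, the equality holds for every lsc function $f$ and every $x\in\operatorname{Dom}f$.*

P r o o f. Proposition 2.1 gives $\partial_\tau\subset\overline\partial$. Since $\partial_\tau$ is closed, it remains to prove $\partial\subset\partial_\tau$. For a Lipschitz function, apply Proposition 2.2 with $C$ a ball and $\rho=0$. The inclusion follows because $p$, $\gamma$ and $\varepsilon$ are arbitrary.

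Now let $\partial$ be full, let $f$ be lsc, and let $x^*\in\partial f(x)$. By (S1) we may add to $f$ the indicator of a small closed ball about $x$, and so assume that $f$ is bounded below. Fix $V\in\mathcal V$ and $\delta>0$ with $\delta U^*\subset V$.

By (R) and the Lipschitz case, for arbitrarily large $k$ some $C\subset x^*+2V$ supports $f^k$ at a point $u\in B(x,\delta)$ with $f^k(u)<f(x)+\delta$. Apply Lemma 1.1 to $f^k=\inf_v\{f(\cdot-v)+k\|v\|\}$. We find $u'\in B(x,\delta)$ and $w$ such that $C+\delta U^*\subset x^*+3V$ supports $f$ at $w$, and
$$f(w)+k\|u'-w\|<f(x)+\delta.$$
For small $\delta$ and large $k$, the point $w$ is as close to $x$ as we wish. By the last inequality and lower semicontinuity, $f(w)$ is then close to $f(x)$. Hence $x^*\in\partial_\tau f(x)$. □

**Remark 2.1.** Condition (R) cannot be omitted for lsc functions. On $X=\mathbb R$, put $\partial f(x)=\mathbb R$ if $f$ is unbounded above on every neighbourhood of $x$, and $\partial f(x)=\partial^Ff(x)$ otherwise. Conditions (S1)–(S3) and (M) hold, since unboundedness passes from $f$ to every $f_i\ge f$. But for $f=I_{[0,\infty)}$ we have $\partial f(0)=\mathbb R$, whereas $\partial_\tau f(0)=(-\infty,0]$.

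**Remark 2.2.** Ioffe [9] singles out the approximate $G$-subdifferential by a list of properties which includes a rule for marginal functions, a fuzzy sum rule and weak star robustness. The idea that a marginal function rule bounds a subdifferential from above is his. That theorem belongs to the case $\tau=w^*$ (see Remark 3.1), and it does not determine closures in finer topologies. Theorem 2.1 covers all the topologies up to the norm, and it assumes no sum rule.

A sum rule could not replace (M). Clarke's gradient satisfies the exact sum inclusion for Lipschitz functions, but at the origin it assigns $[-1,1]$ to $-|\cdot|$, whereas $\partial_\tau$ gives $\{-1,1\}$.

**3. Existence of a calculus.** By Lemma 2.1(iv), dentability is necessary for a calculus to exist. We first show that it allows any support to be replaced by a small one. The argument with an almost maximal directional derivative is known from the theory of Fréchet differentiability; see [7] and [13, Chapter 4].

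**Proposition 3.1.** *Let $\tau$ be dentable, let $p$ be a $\tau$-continuous seminorm, and let $C$ support an lsc function $f$ at $x$. For every $\varepsilon>0$ there is $S\in\mathcal K$, contained in $C+\varepsilon U^*$ and of $p$-diameter at most $\varepsilon$, which supports $f$ at a point $\varepsilon$-near $x$ for $f$.*

P r o o f. We may assume $p\le\|\cdot\|$. Put $\delta=\varepsilon/5$, take $E$ and $g$ from Lemma 1.2, and choose $L$ with $E\subset LU^*$. For a small open ball $W$ about $x$, define
$$q(h)=\sup\{t^{-1}(g(y+th)-g(y))\mid t>0,\ y\in W,\ y+th\in W\}.$$
The function $q$ is finite and positively homogeneous, and $q\le\sigma_E$. It is also subadditive, because a segment of $W$ in the direction $h_1+h_2$ can be replaced by a fine staircase in $W$ with steps in the directions $h_1$ and $h_2$. Hence $q=\sigma_{C_0}$ for some $C_0\in\mathcal K$ contained in $E$, and $g$ has slopes in $C_0$ on $W$.

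By dentability there are $h\in X$ and $a>0$ such that
$$T=\{c\in C_0\mid\langle c,h\rangle\ge q(h)-a\}$$
has $p$-diameter at most $\delta$. Put $N=2L/a$. A Lipschitz function of one variable is the integral of its derivative. So the definition of $q(h)$ provides $y\in W$ at which the derivative of $g$ in the direction $h$ exists and exceeds $q(h)-\delta/N$.

For $v\in X$ and $t=N\|v\|$ we have
$$q(th-v)\le tq(h)+\sigma_T(-v).$$
Indeed, the required bound for $\langle c,th-v\rangle$ is clear when $c\in T$. For $c\in C_0\setminus T$,
$$\langle c,th-v\rangle\le tq(h)-ta+L\|v\|=tq(h)-L\|v\|\le tq(h)+\sigma_T(-v).$$
Therefore, for all small $v$,
$$g(y+v)\ge g(y+th)-q(th-v)\ge g(y)-\delta\|v\|-\sigma_T(-v).$$
Thus $T+\delta U^*$ supports $g$ at $y$.

If $W$ is small enough, Lemmas 1.1 and 1.2 show that $S=T+2\delta U^*$ supports $f$ at a point $\varepsilon$-near $x$. Finally, $S\subset C+3\delta U^*$, and the $p$-diameter of $S$ is at most $5\delta$. □

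**Theorem 3.1.** *Let $\tau$ be countably generated. The following are equivalent:*

(a) *there is a $\tau$-calculus on $X$;*

(b) *$\tau$ is dentable;*

(c) *$\partial_\tau$ is a full $\tau$-calculus.*

P r o o f. The implication (c)$\Rightarrow$(a) is obvious, and (a)$\Rightarrow$(b) is Lemma 2.1(iv).

Assume (b). Conditions (S1) and (S2) are clear for $\partial_\tau$. To check (S3), let $f$ be convex and Lipschitz. If $x^*$ is a convex subgradient at $x$, then $\{x^*\}$ supports $f$ at $x$. Conversely, if $C$ supports $f$ at $u$, convexity gives
$$f(u+h)-f(u)\ge\min_{c\in C}\langle c,h\rangle\quad\text{for every }h\in X.$$
Since $\tau$ is finer than $w^*$, we can pass to the limit for each fixed $h$. So every element of $\partial_\tau f(x)$ is a convex subgradient.

By Lemma 1.3 it remains to verify (E) for $\partial_\tau$. Let $(p_n)$ be the seminorms from Definition 1.4. Replacing them by weighted partial sums, we may assume $p_1\le p_2\le\dots\le\|\cdot\|$.

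Let $C_0=C$ support an lsc function $f$ at $x_0=x$. Given $(x_n,C_n)$, choose $\varepsilon_n>0$ such that
$$f>f(x_n)-2^{-n}\quad\text{on }D(x_n,2\varepsilon_n),\tag{10}$$
with $\varepsilon_0<\varepsilon/2$ and $\varepsilon_n\le\varepsilon_{n-1}/2$ for $n\ge1$. Proposition 3.1 gives a set $C_{n+1}\subset C_n+\varepsilon_nU^*$, of $p_{n+1}$-diameter at most $\varepsilon_n$, which supports $f$ at a point $x_{n+1}$ that is $\varepsilon_n$-near $x_n$.

The points $x_n$ converge to some $u\in\bigcap_nD(x_n,2\varepsilon_n)$, and the values $f(x_n)$ converge. By lower semicontinuity and (10), their limit is $f(u)$. In particular, $u$ is $\varepsilon$-near $x$. The $w^*$-compact sets $E_n=C_n+2\varepsilon_nU^*$ decrease, and for each $m$ their $p_m$-diameters tend to zero.

For every $n$ and every finite set $H\subset X$, apply Proposition 3.1 once more to $(x_n,C_n)$. We get a set $C_{n,H}\subset E_n$ which supports $f$ at a point $\varepsilon_n$-near $x_n$, and on which every $h\in H$ oscillates by at most $\varepsilon_n$. Choose $c_{n,H}\in C_{n,H}$, and let $u^*$ be a $w^*$-cluster point of this bounded net. Then
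$$u^*\in\bigcap_nE_n\subset C+\varepsilon U^*.$$

Let $V\in\mathcal V$. There are $m$, a finite set $H_0\subset X$ and $\theta>0$ such that $V$ contains every $a\in E_0-E_0$ satisfying $p_m(a)<\theta$ and $|\langle a,h\rangle|<\theta$ for $h\in H_0$. There are pairs $(n,H)$, with $n$ arbitrarily large and $H\supset H_0$, for which $|\langle c_{n,H}-u^*,h\rangle|<\theta/2$ on $H_0$. For such pairs with large $n$ we have $C_{n,H}\subset u^*+V$. Hence $u^*\in\partial_\tau f(u)$, which proves (E). □

The rules usually taken as axioms now follow from (M), for every $\tau$.

**Corollary 3.1.** *Let $\partial$ be a $\tau$-calculus or a full $\tau$-calculus, let $f\in\mathcal F$, and let $g$ be Lipschitz.*

(i) *If $f$ has a local minimum at $x\in\operatorname{Dom}f$, then $0\in\overline\partial f(x)$.*

(ii) *If $x^*\in\partial(f+g)(x)$, then for all $\varepsilon>0$ and $V\in\mathcal V$ there are a point $u$, $\varepsilon$-near $x$ for $f$, and a point $u'\in B(x,\varepsilon)$ such that $x^*\in\partial f(u)+\partial g(u')+V$.*

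P r o o f. Assertion (i) is Proposition 2.1 for $C=\{0\}$.

For (ii), Theorem 2.1 allows us to move $x$ slightly and assume that $x$ minimizes $f+g+\sigma_C(x-\cdot)$ on some ball $D(x,r)$, where $C\subset x^*+V$. Choose $\delta$ with $\delta U^*\subset V$, and set
$$\tilde f=f+\sigma_C(x-\cdot)+\delta\|\cdot-x\|+I_{D(x,r)},$$
$$\varphi(y)=\inf_w\{\tilde f(w)+g(w+y)\}=\inf_z\{\tilde f(z-y)+g(z)\}.$$
If $L$ is a Lipschitz constant of $g$, then $\varphi$ is $L$-Lipschitz and
$$\tilde f(w)+g(w+y)\ge\varphi(0)+\delta\|w-x\|-L\|y\|.$$
So for small $y$, the almost minimizing points $w$ are near $x$ for $f$.

The ball $LU^*$ supports $\varphi$ at $0$. By Lemma 2.1(iv) and Proposition 3.1, some $S$ with $S-S\subset V$ supports $\varphi$ at a point as close to $0$ as we wish. Apply Lemma 1.1 to each representation of $\varphi$. The first shows that $S+\delta U^*$ supports $g$ at a point near $x$. The second shows that $-S+\delta U^*$ supports $\tilde f$ at a point near $x$ for $f$, so $C-S+2\delta U^*$ supports $f$ there.

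Proposition 2.1 now gives nearby subgradients of $g$ in $S+2V$ and of $f$ in $C-S+3V$. Their sum lies in $x^*+7V$, and $V$ was arbitrary. □

**Remark 3.1.** The topology $w^*$ is always dentable. Indeed, by Choquet's lemma, the slices containing an extreme point of a $w^*$-compact convex set form a base of its relative neighbourhoods. So every Banach space has a full $w^*$-calculus.

For Lipschitz $f$, the set $\partial_{w^*}f(x)$ is Ioffe's approximate subdifferential [8]. The latter consists of the $x^*$ with the following property: for each finite dimensional subspace $Z$ and each $\varepsilon>0$ there is $u\in B(x,\varepsilon)$ such that $f(u+\cdot)|_Z$ has at $0$ a Fréchet subgradient within $\varepsilon$ of $x^*|_Z$. At such a point $u$, the set $x^*+2\varepsilon U^*+(Z^\perp\cap kU^*)$ supports $f$ for large $k$, because $f$ is Lipschitz. This gives one inclusion. The other follows from the fuzzy sum rule in $Z$.

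**4. Applications to the Fréchet subdifferential and to non-Asplund spaces.** Recall that $X$ is Asplund if every separable subspace of $X$ has a separable dual. We use three published results.

(F) (Fabian [4].) Let $X$ be Asplund, let $f$ be lsc, let $g$ be convex and Lipschitz, and let $f+g$ have a finite local minimum at $x$. For every $\varepsilon>0$ there are a point $u$, $\varepsilon$-near $x$ for $f$, and $u'\in B(x,\varepsilon)$ with $0\in\partial^Ff(u)+\partial^Fg(u')+\varepsilon U^*$.

(St) (Stegall [15].) Let $X_0$ be a separable Banach space with nonseparable dual. The unit ball of $X_0^*$ contains a set $\Delta$ which is $w^*$-homeomorphic to $\{0,1\}^{\mathbb N}$, and $X_0$ contains a bounded family $(x_s)$ indexed by the finite binary sequences, such that
$$\sum_s\sup_{t\in\Delta}|\langle t,x_s\rangle-\chi_s(t)|<\infty.$$
Here $\chi_s(t)=1$ if $t$ begins with $s$, and $\chi_s(t)=0$ otherwise.

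(SS) (E. Saab and P. Saab [14].) If $X$ contains no isomorphic copy of $\ell_1$, then the weak topology of $X^*$ is dentable in the sense of Definition 1.4. If $X$ contains $\ell_1$, there are $z\in X^{**}$, $\gamma>0$ and a nonempty bounded set $A\subset X^*$ such that $z$ oscillates by at least $\gamma$ on every slice of $A$.

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is Asplund;*

(b) *there is a calculus for the norm topology of $X^*$;*

(c) *there is a calculus for the weak topology of $X^*$.*

*If these conditions hold, then $\partial^F$ is a full $\tau$-calculus for every $\tau$. Every $\tau$-calculus then has the same $\tau$-closure as $\partial^F$ on Lipschitz functions, and every full $\tau$-calculus has the same $\tau$-closure as $\partial^F$ on lsc functions.*

P r o o f. Let $X$ be Asplund. If $x^*\in\partial^Ff(x)$, then $x^*+\varepsilon U^*$ supports $f$ at $x$ for every $\varepsilon>0$. Thus $\partial^F\subset\partial_\tau$. Statement (F) with $g=\sigma_C(x-\cdot)$ gives (E). By Lemma 1.3, $\partial^F$ is a full $\tau$-calculus. This proves (a)$\Rightarrow$(b), and Theorem 2.1 gives the assertions about closures. The implication (b)$\Rightarrow$(c) is obvious.

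Assume (c), and suppose that a closed separable subspace $X_0$ has nonseparable dual. Take $\Delta$ and $(x_s)$ from (St), and let $\pi:X^*\to X_0^*$ be the restriction map. By the Hahn–Banach theorem and Zorn's lemma, there is a minimal $w^*$-compact set $A\subset U^*$ with $\pi(A)=\Delta$.

For $t\in\Delta$ put $A_t=A\setminus\pi^{-1}(t)$. Since $\Delta$ has no isolated points, $\pi$ maps the $w^*$-closure of $A_t$ onto $\Delta$. By minimality this closure is $A$, so $\sigma_{A_t}=\sigma_A$. By Lemma 2.1(iii), some $x^*$ lies in the weak closure of every $A_t$. In particular $x^*\in A$.

Let $t=\pi(x^*)$, and let $z\in X^{**}$ be a weak star cluster point of the sequence of vectors $x_s$, where $s$ runs through the initial segments of $t$. By (St), $z$ vanishes on $A_t$ and $z(x^*)=1$. This is a contradiction. □

**Remark 4.1.** It is known that the fuzzy calculus of the particular subdifferential $\partial^F$ characterizes Asplund spaces [4], [6]. This leaves room for some other subdifferential to obey equally accurate rules on other spaces. Theorem 4.1 excludes that possibility under (S1)–(S3): on a non-Asplund space no subdifferential satisfies (M), even for Lipschitz functions and with weak errors.

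For the method of [3] the consequence is twofold. The norm form of (M) is available in every Asplund space, with no bump function, and in no other space. Moreover, replacing $\partial^F$ by another full calculus for the norm topology leaves unchanged every condition which depends only on the norm closure of the subdifferential.

Outside Asplund spaces, accuracy better than $w^*$ is still possible.

**Theorem 4.2.** *For $Z\subset X^{**}$, let $\tau_Z$ be the topology on $X^*$ of pointwise convergence on $X\cup Z$. The following are equivalent:*

(a) *$X$ contains no isomorphic copy of $\ell_1$;*

(b) *for every countable $Z\subset X^{**}$ there is a full $\tau_Z$-calculus;*

(c) *for every $z\in X^{**}$ there is a $\tau_{\{z\}}$-calculus.*

P r o o f. For countable $Z$, the topology $\tau_Z$ is countably generated and coarser than the weak topology. Under (a) it is dentable by (SS), so Theorem 3.1 gives (b). The implication (b)$\Rightarrow$(c) is obvious. Finally, (c)$\Rightarrow$(a) follows from Lemma 2.1(iv) and the second part of (SS). □

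**Proposition 4.1.** *Let $\tau$ be the Mackey topology, that is, the topology of uniform convergence on the weakly compact subsets of $X$. There is a full $\tau$-calculus on $L_1[0,1]$. There is no $\tau$-calculus on $C[0,1]$.*

P r o o f. Weakly compact sets $K\subset L_1$ are uniformly integrable. So for each such $K$ and each $\varepsilon>0$ there is $M$ with
$$\sup_{h\in K}|\langle a,h\rangle|\le\varepsilon\|a\|_\infty+M\|a\|_2\qquad(a\in L_\infty).$$
The unit ball of $L_2$ is weakly compact in $L_1$. Hence $\|\cdot\|_2$ is $\tau$-continuous and induces $\tau$ on bounded subsets of $L_\infty$. Nonempty bounded subsets of the Hilbert space $L_2$ have slices of arbitrarily small diameter, and these slices are defined by elements of $L_2\subset L_1$. Thus $\tau$ is countably generated and dentable, and Theorem 3.1 applies.

For $C[0,1]$, let $A=\{\delta_t\mid t\in[0,1]\}$ be the $w^*$-compact set of Dirac measures. Removing one point does not change $\sigma_A$. If a calculus existed, Lemma 2.1(iii) would give $t$ such that $\delta_t$ is in the $\tau$-closure of $A\setminus\{\delta_t\}$.

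Let $b:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1/2,1]$ and equal to $0$ outside $(1/4,2)$. The functions $h_n(s)=b(2^n|s-t|)$, $n\ge0$, are uniformly bounded and tend to $0$ pointwise, hence weakly. But $\sup_n\langle\delta_s-\delta_t,h_n\rangle=1$ for every $s\ne t$, a contradiction. □

**Remark 4.2.** Constructions of intermediate accuracy were previously available in special settings, such as the weak Hadamard smooth renorming of $L_1$ [1] and the calculus in Asplund generated spaces [5]. Theorem 3.1 gives a condition which is both necessary and sufficient, and it allows seminorms which are not $w^*$-lsc.

Its countability assumption cannot be dropped. The James tree space [11] is not Asplund and does not contain $\ell_1$. The weak topology of its dual is therefore dentable, but admits no calculus. Thus uniqueness is settled above for all topologies between $w^*$ and the norm, while we do not have a general existence criterion for those which are not countably generated.
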